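\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Classification difficulty as a clock for weight spectra: from the Mar\v{c}enko--Pastur law to a Fisher law, with application to early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meng and Yao observed that the bulk spectrum of a trained weight matrix is close to the Mar\v{c}enko--Pastur (MP) law when the classification problem is easy, and has a long tail when it is hard. We ask whether an easy problem is a hard problem in slow motion. For a ReLU layer with a fixed pooled readout, trained by one-pass stochastic gradient descent on their $K$-class Gaussian data, we prove that it is. In a high-dimensional, small-step limit the bulk moves along one curve of probability measures that does not depend on the signal-to-noise ratio (SNR). The SNR only sets the speed, which equals the Brier score of the Bayes classifier. The curve starts at the MP law, leaves the MP family at once, and has increasing moments. It converges to the spectral law of a Fisher matrix; for two classes the variance of the normalized bulk grows by the factor $(\pi+2)/(\pi-2)$. The average excess loss along the way is negligible. Consequently, a stopping rule based on the distance to the MP family fires without any overfitting, at a time inversely proportional to the Brier score.
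\end{abstract}

\noindent\textbf{Keywords:} Weight matrices, Stochastic gradient descent, Fisher matrix, Free probability, Early stopping

\section{Introduction}

A weight matrix is usually initialized with independent entries, so its squared singular values start from the Mar\v{c}enko--Pastur (MP) law. Training deforms this law. \citet{MM} catalogued the shapes that appear as training proceeds. \citet{MY} fixed the number of epochs and varied the data instead. On Gaussian mixtures, raising the signal-to-noise ratio (SNR) took the final spectrum from a heavy tail (HT) through a bulk transition (BT) to a light tail (LT), the last being an MP bulk with spikes. They proposed to stop training when the bulk leaves the MP family.

Training time and difficulty thus seem to order similar shapes. Moreover, the boundaries in \citet{MY} move with the optimizer: in one of their layers, LT begins at tuning parameter $0.85$, $0.73$ or $0.56$ for batch size $32$, $64$ or $256$. This suggests a question. \emph{Does difficulty decide where the bulk goes, or only how fast it goes there?} An answer requires the limiting bulk of a trained nonlinear layer after it has moved by a macroscopic amount.

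The theory known to us does not supply this limit. \citet{Wang} give conditions under which gradient descent leaves the bulk unchanged. The emergence of outliers is studied by \citet{Ba}, and more recently by \citet{Lauditi} and \citet{Park}, who also analyze changes of the bulk in linear models. \citet{Aarts} and \citet{Olsen} obtain Dyson-type dynamics after modelling the gradient noise as Gaussian. Multiplicative noise can give heavy tails to the law of the iterates \citep{GSZ,HM}, but \citet{HWM} list the spectral version of this mechanism as open. The closest work is \citet{DD}, on one-pass stochastic gradient descent (SGD) at proportional width with smooth activations. They describe the spectrum as spikes above an MP bulk. Their theorems concern the origin of the spikes and the test error, and do not determine the law of the bulk.

We compute this law for the actual SGD iterates, with the ReLU activation and the cross-entropy loss, in the network of Section~\ref{sec:gauss}. The contributions are as follows.
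\begin{enumerate}
\item The bulk follows a curve $(\nu_s)_{s\ge0}$ given by a closed system of equations. The SNR enters only through a linear change of time, whose rate is the Bayes Brier score.
\item No $\nu_s$ with $s>0$ is an MP law, even after refitting the shape and the scale. The endpoint is an explicit law of \citet{Wachter}, the limiting spectrum of a Fisher matrix.
\item We determine when a spectral stopping rule fires, and show that it fires although the network does not overfit.
\end{enumerate}
Related laws and flows are known for matrix diffusions: see the matrix Dufresne and Kesten identities \citep{RV,GBL} and the non-compact Jacobi process \citep{ADG}. What is new here is that training produces such a flow, with explicit constants. The proof uses the drift and martingale decomposition of online learning \citep{SS,BGJ}, applied to traces of all products of certain Gram matrices. It also uses the entrywise linearization of kernel matrices due to \citet{EK}.

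Section~\ref{sec:gauss} gives the model and the main results, and Section~\ref{sec:crit} treats early stopping. The proofs are in Appendix~\ref{app:proofs}.

\section{Weight Spectra with Gaussian Data}\label{sec:gauss}

Table~\ref{tab} previews the results. Here $c$ is the aspect ratio of the weight matrix, $\Br$ is the Brier score, $t$ is the training time, and
\begin{equation}\label{eq:omega}
\omega=\frac{4}{(\pi-2)(K-1)}.
\end{equation}

\begin{table}[ht]
\centering
\caption{The limiting bulk, normalized to have mean one.}\label{tab}
\begin{tabular}{lll}
\toprule
Clock & Law of the bulk & Variance\\
\midrule
$\Br t=0$ & MP law & $c$\\
$0<\Br t<\infty$ & outside the MP family & $c+c\omega\,[1-(1+\Br t)^{-2+4/\pi}]$\\
$\Br t\to\infty$ & Fisher law & $c+c\omega$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Gaussian data sets}

We use the data set $\mathcal D_2$ of \citet{MY}. Fix $K\ge2$ and $\SNR\ge0$. The label $y$ is uniform on $\{1,\dots,K\}$, and
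\[
x=\mu_y+z\in\R^d,\qquad z\sim\mathcal N(0,I_d),\qquad
\mu_k=\frac{\SNR}{\sqrt2}\Big(e_k-\frac1K\sum_{l\le K}e_l\Big),
\]
with $z$ independent of $y$. Any two class means are at distance $\SNR$. Let $q(x)\in\R^K$ be the vector of posterior class probabilities. We measure difficulty by the Brier score of the Bayes classifier,
\[
\Br=\E\|e_y-q(x)\|^2=1-\E\|q(x)\|^2\in(0,1).
\]

\subsubsection{Structure of the network}

Put $J=K-1$. The weight matrix $W\in\R^{N\times d}$ has $N=Jm$ rows $w_i^\top$, divided into groups $I_1,\dots,I_J$ of size $m$. We assume $N/d\to c\in(0,\infty)$. Each group is pooled into one feature,
\[
f_j(x)=b_j+\frac{\beta}{m}\sum_{i\in I_j}\max(w_i^\top x,0),\qquad 1\le j\le J,
\]
where $\beta>0$ is an output multiplier as in \citet{COB}. The logits are $Af(x)$, for a fixed $A\in\R^{K\times J}$ with $A^\top A=I$ and $A^\top\one=0$. The rows of $A$ form a simplex equiangular tight frame \citep{PHD}. The cross-entropy loss is
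\[
\ell(f,y)=\Lambda(f)-(Af)_y,\qquad \Lambda(f)=\log\sum_k e^{(Af)_k}.
\]

\subsubsection{Optimization}

We start from independent $w_i\sim\mathcal N(0,I_d/d)$ and $b=0$. We run SGD with learning rate $\eta$ and one fresh sample per step. With the residual $r=A^\top e_y-\nabla\Lambda(f(x))$, a step is
\begin{equation}\label{eq:sgd}
b\leftarrow b+\eta r,\qquad
w_i\leftarrow w_i+\delta\,r_j\,1\{w_i^\top x>0\}\,x\quad(i\in I_j),\qquad \delta=\frac{\eta\beta}{m}.
\end{equation}
``Time $t$'' means step $n(t)=\lfloor t/h\rfloor$, where $h=\delta^2d/(4J)$. This unit does not depend on the SNR. The parameters $\eta,\beta$ are fixed as $d\to\infty$, so $n(t)$ is of order $d$. Our error term is
\[
\err=\beta\sqrt\eta+\frac1{\beta^2\sqrt\eta}.
\]
It is small when $\beta^{-4}\ll\eta\ll\beta^{-2}$. For example, $\eta=\beta^{-3}$ gives $\err=2/\sqrt\beta$.

\subsection{Results}

\subsubsection{One curve of bulk shapes}

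Let $m_0=m_1=1$. For $k\ge2$ define $m_k(s)$ by
\begin{equation}\label{eq:flow}
\frac1k\,\frac{dm_k}{ds}=m_{k-1}-m_k+c\sum_{i=1}^{k-1}m_i\,(m_{k-1-i}+\omega\,m_{k-i}),
\end{equation}
starting from the moments of $\mathrm{MP}_c$, the MP law with mean one and ratio $c$. Given the lower moments, each equation is linear, so the solution is unique and global.

\begin{proposition}\label{prop:curve}
Put $x_\pm=\big(\sqrt{1+\omega c}\pm\sqrt{c+\omega c}\,\big)^2$. The numbers $m_k(s)$ are the moments of a probability measure $\nu_s$ on $[0,x_+]$, with the following properties.
\begin{enumerate}
\item[(i)] Each $m_k$ with $k\ge2$ is strictly increasing in $s$. The variance is $c+c\omega(1-e^{-2s})$.
\item[(ii)] As $s\to\infty$, $\nu_s$ converges weakly to
\begin{equation}\label{eq:fisher}
\nu_\infty(dx)=\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi c\,x\,(1+\omega x)}\,1_{[x_-,x_+]}(x)\,dx+\Big(1-\frac1c\Big)_+\delta_0(dx).
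\end{equation}
\item[(iii)] For $0<s\le\infty$, $\nu_s$ is not an MP law of any ratio or scale.
\end{enumerate}
\end{proposition}

Up to the scale factor $1/(1+\omega c)$, the law \eqref{eq:fisher} is the limiting spectrum of a Fisher matrix $\widehat\Sigma_1\widehat\Sigma_2^{-1}$. Here $\widehat\Sigma_1,\widehat\Sigma_2$ are independent white sample covariance matrices with dimension-to-sample ratios $c$ and $\omega c/(1+\omega c)$. For $K=2$ and $c=1/2$, the right edge of the normalized bulk moves from $2.91$ to $9.98$. The tail becomes long but stays bounded.

\subsubsection{Difficulty is a change of time}

Let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $WW^\top$ at time $t$. The \emph{bulk} is $\ell_K,\dots,\ell_N$. Let $\bar\ell_t$ be its mean, and let $\widehat\nu_t$ be the empirical distribution of $\ell_K/\bar\ell_t,\dots,\ell_N/\bar\ell_t$. Define
\[
s(\tau)=\Big(1-\frac2\pi\Big)\log(1+\tau).
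\]

\begin{theorem}\label{thm:main}
Fix $T>0$ and an integer $k\ge1$. There is a constant $C=C(K,c,\SNR,T,k)$ such that, for all fixed $\eta,\beta$ with $\err\le1/C$, the following hold with probability tending to one as $d\to\infty$.
\begin{enumerate}
\item[(i)] (Bulk.) For all $t\le T$,
\[
|\bar\ell_t-(1+\Br t)|\le C\err,\qquad
\Big|\int x^k\,d\widehat\nu_t-\int x^k\,d\nu_{s(\Br t)}\Big|\le C\err .
\]
\item[(ii)] (Spikes.) For all $t\le T$ we have $\ell_K\le d^{1/4}$, and
\[
\Big|\frac{\beta^2}{m}\ell_j-2\,\SNR^2\Big|\le C\big(\err+e^{-t/(C\eta)}\big),\qquad 1\le j\le K-1.
\]
\item[(iii)] (Test loss.) The population cross-entropy, averaged over the steps $0\le n<n(T)$, exceeds that of the Bayes classifier by at most $C\err^2$.
\end{enumerate}
\end{theorem}

Thus, for fixed $K$ and $c$, two runs with the same value of $\Br t$ have the same limiting bulk, including its scale.

Here is an informal account of the constant $2/\pi$. For a standard Gaussian $\xi$, the ReLU gate splits as
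\[
1\{\xi>0\}=\frac12+\frac{\xi}{\sqrt{2\pi}}+\text{an uncorrelated remainder}.
\]
In \eqref{eq:sgd}, the constant moves all rows of a group together; it learns the classifier and creates the spikes. The linear term multiplies the weights by $xx^\top$ and carries the fraction $2/\pi$ of the variance of the gate. The remainder acts as additive noise, which alone would preserve the MP shape. Both noises are multiplied by the residual, whose mean square at the Bayes classifier is $\Br$. So the activation fixes the ratio of the two noises, and the data fix only their common size.

\section{Spectral Criterion}\label{sec:crit}

In this section $c<1$. The statistic $\hat s_n$ of \citet{MY} is the $L^1$ distance between a histogram of the $n$ bulk eigenvalues and the MP density fitted to the two extreme ones. We apply it to the bulk defined above, with $2\lfloor n^{1/3}\rfloor$ equal bins. Their rule raises an alarm when $\hat s_n>s_*=0.4\,n^{-1/3}\sqrt{\log n}$.

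Since $s_*\to0$, we also consider a rule with a fixed tolerance $L$. Let $\dist(\nu)$ be the L\'evy distance from $\nu$ to the set of MP laws with any scale and any ratio in $(0,1]$. Put
\[
\hat t_L=\inf\{t:\dist(\widehat\nu_t)>L\},\qquad
\tau_L=\inf\{\tau:\dist(\nu_{s(\tau)})>L\}.
\]
The number $\tau_L$ does not depend on the SNR. Write $\Phi$ for the standard Gaussian distribution function.

\begin{corollary}\label{cor:stop}
Let $d\to\infty$ and then $\err\to0$.
\begin{enumerate}
\item[(i)] At each fixed time $t>0$, the probability that $\hat s_n>s_*$ tends to one.
\item[(ii)] We have $\dist(\nu_\infty)>0$. For $0<L<\dist(\nu_\infty)$ we have $0<\tau_L<\infty$, and for all but countably many such $L$,
\[
\hat t_L\longrightarrow \tau_L/\Br\quad\text{in probability}.
\]
\item[(iii)] The rate satisfies $\Phi(-\SNR/2)\le\Br\le2(K-1)\,\Phi(-\SNR/2)$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Comments.}
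\begin{itemize}
\item The alarm needs no overfitting. No sample is used twice, and Theorem~\ref{thm:main}(iii) applies before and after the alarm. In this model the criterion measures accumulated squared residuals.
\item No finite SNR keeps the bulk light-tailed forever. For a large training budget $t$, however, the boundary $\Br t=\tau_L$ lies at $\SNR\sim\sqrt{8\log t}$. It moves so slowly that it can look like a fixed phase boundary.
\item The weights alone estimate the difficulty: by Theorem~\ref{thm:main}(i), $(\bar\ell_t-1)/t$ is a consistent estimator of $\Br$.
\end{itemize}

\section{Conclusion}

In the model studied here, an easy problem is a hard problem in slow motion. The bulk travels from the MP law to a Fisher law along one curve, and the Bayes Brier score is its speed.

The theorem covers one trained layer with a fixed readout, fresh samples and no momentum. The experiments of \citet{MY} use deep networks and many passes, and we do not claim to have derived them. In particular, our spikes separate from the bulk at every positive SNR, so we do not model their distinction between HT and BT. Also, our endpoint becomes lighter as $K$ grows, so it does not explain the heavier tails they find with more classes. It would be interesting to know whether the accumulated training Brier score remains the correct clock when samples are reused.

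\appendix

\section{Preliminaries on Random Matrices}\label{app:prelim}

\paragraph{Freeness.} Let $\psi$ be a linear functional on noncommutative polynomials in $S_1,\dots,S_J$, with $\psi(1)=1$. The letters are \emph{free} if $\psi(P_1\cdots P_n)=0$ whenever each $P_i$ is a polynomial in one letter, neighbouring letters differ, and all $\psi(P_i)=0$. Given one-letter marginals, there is a unique such functional, their free product, and it is tracial. If $\mathcal M(z)=\sum_{k\ge1}\psi(S^k)z^k$, the free cumulant series of $S$ is the formal series defined by
\begin{equation}\label{eq:cum}
\mathcal C\big(z(1+\mathcal M(z))\big)=\mathcal M(z).
\end{equation}
It is additive over free summands \citep{NS}. Independent real Wishart matrices with proportional dimensions are asymptotically free: normalized traces of their products converge in probability to the free product of their MP limits \citep{CS}.

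\paragraph{Matrix martingales.} For a random matrix $X$, put $\|X\|_{(p)}=(\E\tr(XX^\top)^{p/2})^{1/p}$. Let $Z_n$ be matrix martingale differences, and let $\E_n$ be the expectation given the past. For $2\le p<\infty$, \citet{JX} prove that
\begin{equation}\label{eq:JX}
\Big\|\sum Z_n\Big\|_{(p)}\le C_p\Big\{\Big\|\Big(\sum\E_nZ_nZ_n^\top\Big)^{1/2}\Big\|_{(p)}+\Big\|\Big(\sum\E_nZ_n^\top Z_n\Big)^{1/2}\Big\|_{(p)}+\Big(\sum\|Z_n\|_{(p)}^p\Big)^{1/p}\Big\},
\end{equation}
where $C_p$ depends only on $p$.

\section{Technical Proofs}\label{app:proofs}

\subsection{Notation}

Positive constants $C,c_0$ depend only on $K,c,\SNR,T,k$. Constants $C'$ may also depend on $\eta$ and $\beta$. The terms $o(1)$ and ``with high probability'' (w.h.p.) refer to $d\to\infty$ with $\eta,\beta$ fixed, and $d$ is always taken large. We write $\E_n$ for the expectation over the new sample given the past at step $n$, and $\Delta$ for a one-step increment. The index $n$ is often omitted. Note that $\|r\|\le\sqrt2$ and $0\prec\nabla^2\Lambda\preceq I$.

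Put
\[
\kappa=2/\pi,\qquad c_1=c/J,\qquad \varepsilon=\eta\beta^2,\qquad \vartheta=\delta d,\qquad \gamma=\beta\delta/4.
\]
We assume $\err\le1$. Then
\[
\beta^{-2}\le\varepsilon\le1,\qquad \vartheta\asymp\varepsilon/\beta,\qquad \gamma d\asymp\varepsilon,\qquad h=\frac{\delta\vartheta}{4J}\asymp\gamma\eta .
\]

Let $\theta_j$ be the mean of the $w_i$ over $I_j$, and put $u_i=w_i-\theta_j$ for $i\in I_j$. Let $U_j\in\R^{m\times d}$ have rows $u_i^\top$, and put $S_j=U_j^\top U_j$ and $\rho_j=\tr S_j/m$. Then $U_j^\top\one=0$ and
\begin{equation}\label{eq:split}
W^\top W=\sum_jS_j+m\sum_j\theta_j\theta_j^\top .
\end{equation}
For the new sample put $H_j=\theta_j^\top x$ and $g_i=1\{w_i^\top x>0\}$. Let $\bar g_j$ be the mean of the $g_i$ over $I_j$, and put $\sigma_i=g_i-\bar g_j$. A superscript $(j)$ restricts a vector to $I_j$. The update \eqref{eq:sgd} becomes
\begin{equation}\label{eq:upd}
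\Delta\theta_j=\delta r_j\bar g_jx,\qquad \Delta U_j=\delta r_j\sigma^{(j)}x^\top .
\end{equation}

The Bayes features are $f^*(x)=\Theta^*x$, where $\Theta^*=A^\top(\mu_1,\dots,\mu_K)^\top$. We have $\Theta^*\Theta^{*\top}=\frac12\SNR^2I_J$. Let $\Theta$ have rows $\frac\beta2\theta_j^\top$, and put $D=\Theta-\Theta^*$. Let $\zeta$ be the largest absolute value among all the quantities
\begin{equation}\label{eq:zeta}
u_i^\top u_{i'}\ \ (i\ne i'),\qquad \|u_i\|^2-\rho_j\ \ (i\in I_j),\qquad u_i^\top\theta_l,\qquad u_i^\top\mu_l .
\end{equation}
Call a state \emph{regular} if
\[
\tfrac12\le\rho_j\le T+2\ \text{ for all }j,\qquad \|D\|_F^2\le\|\Theta^*\|_F^2+1,\qquad \zeta\le d^{-1/2}\log^2d,\qquad \|b\|\le d^{1/3}.
\]
In a regular state $\|\theta_j\|\le C/\beta$. By Gaussian concentration, at initialization w.h.p.\ $\rho_j=1+o(1)$, $\|\Theta\|_F=o(1)$ and $\zeta\le d^{-1/2}\log d$. Let $n_*$ be the minimum of $n(T)$ and the first step whose state is not regular. Note that $n_*\le C'd$.

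\subsection{Estimates up to the stopping time}

\begin{lemma}\label{lem:avg}
Let $\chi(v)$ be $\max(v,0)$ or $1\{v>0\}$, and put $\chi_\rho(v)=\E\chi(v+\sqrt\rho\,\xi)$ with $\xi\sim\mathcal N(0,1)$. In a regular state,
\begin{align}
\E_n\Big(\frac1m\sum_{i\in I_j}\chi(w_i^\top x)-\chi_{\rho_j}(H_j)\Big)^2&\le C(\zeta^2+d^{-1}),\label{eq:lln}\\
\E_n\,\sigma^{(j)}\sigma^{(j)\top}&\preceq C\big(U_jU_j^\top+(\log d)^4I\big).\label{eq:cov}
\end{align}
\end{lemma}

\begin{proof}
Condition on $y$ and drop $j$. For a nondegenerate Gaussian pair $(Z_1,Z_2)$, the number $\E\chi(Z_1)\chi(Z_2)$ is a smooth function of the mean and covariance. Consider the base point with mean $(\theta^\top\mu_y)\one$ and covariance $\|\theta\|^2\one\one^\top+\rho I_2$. It lies in a fixed compact set of nondegenerate parameters.

For $i\ne i'$, the parameters of $(w_i^\top x,w_{i'}^\top x)$ differ from the base point by linear combinations of the quantities \eqref{eq:zeta}. The same holds for $(w_i^\top x,H+\sqrt\rho\,\xi)$ with an independent $\xi$. Taylor's formula gives
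\begin{align*}
\E\,\chi(w_i^\top x)\chi(w_{i'}^\top x)&=\mathcal K_0+B_i+B_{i'}+\mathcal K_1u_i^\top u_{i'}+O(\zeta^2),\\
\E\,\chi(w_i^\top x)\chi_\rho(H)&=\mathcal K_0+B_i+O(\zeta^2),\qquad \E\,\chi_\rho(H)^2=\mathcal K_0.
\end{align*}
Here $|\mathcal K_0|+|\mathcal K_1|\le C$, and $B_i$ is a bounded linear combination of $u_i^\top\mu_y$, $u_i^\top\theta$ and $\|u_i\|^2-\rho$. The first line holds for $i=i'$ with error $O(1)$.

Expand the square in \eqref{eq:lln}. The terms $\mathcal K_0$ and $B_i$ cancel, and $\sum_iu_i=0$. This proves \eqref{eq:lln}. For \eqref{eq:cov}, multiply the matrix in the first line on both sides by $I-\one\one^\top/m$. This removes $\mathcal K_0+B_i+B_{i'}$ and leaves $\mathcal K_1UU^\top$, plus an error of operator norm at most $C(1+m\zeta^2)$.
\end{proof}

Let $r^\circ(y,H)$ be the residual computed with each pooled average replaced by $\chi_{\rho_j}(H_j)$. It is bounded and $C'$-Lipschitz in $H$. By \eqref{eq:lln}, it is within $C'(\zeta+d^{-1/2})$ of $r$ in $L^2$.

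\begin{lemma}\label{lem:zeta}
W.h.p., $\max_{n\le n_*}\zeta_n\le C'd^{-1/2}\log d$.
\end{lemma}

\begin{proof}
We claim that in a regular state each quantity in \eqref{eq:zeta} has conditional mean increment at most
\begin{equation}\label{eq:drift}
C'd^{-1}(\zeta+d^{-1/2})
\end{equation}
in absolute value. For $i\in I_j$ and $i'\in I_{j'}$, \eqref{eq:upd} gives
\begin{align*}
\Delta(u_i^\top u_{i'})&=\delta r_j\sigma_i\,u_{i'}^\top x+\delta r_{j'}\sigma_{i'}\,u_i^\top x+\delta^2r_jr_{j'}\sigma_i\sigma_{i'}\|x\|^2,\\
\Delta(u_i^\top\theta_l)&=\delta r_j\sigma_iH_l+\delta r_l\bar g_l\,u_i^\top x+\delta^2r_jr_l\sigma_i\bar g_l\|x\|^2,\\
\Delta(u_i^\top\mu_l)&=\delta r_j\sigma_i\,\mu_l^\top x .
\end{align*}
Fix $i\ne i'$, choosing $i'$ arbitrarily if only one row is involved. Apply Gram--Schmidt to $u_i,u_{i'}$ to obtain $o_1,o_2$. Put $\xi=(o_1^\top z,o_2^\top z)$, $x^\perp=x-\xi_1o_1-\xi_2o_2$ and $H_l^\perp=\theta_l^\top x^\perp$. Then $\xi$ is standard Gaussian and independent of $(y,x^\perp)$. Each of
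\[
u_i^\top x-\sqrt{\rho_j}\,\xi_1,\qquad u_{i'}^\top x-\sqrt{\rho_{j'}}\,\xi_2,\qquad H_l-H_l^\perp,\qquad \mu_l^\top x-\mu_l^\top x^\perp
\]
is at most $C\zeta(1+\|\xi\|)$ in absolute value. Make these four substitutions in the increments. Also substitute
\[
\|x\|^2\to d,\quad r\to r^\circ(y,H^\perp),\quad \bar g_l\to\Phi(H_l^\perp/\sqrt{\rho_l}),\quad g_i\to1\{\sqrt{\rho_j}\,\xi_1+H_j^\perp>0\},
\]
and likewise for $g_{i'}$.

The gate $g_i$ changes only on the event $G=\{|\sqrt{\rho_j}\,\xi_1+H_j^\perp|\le C\zeta(1+\|\xi\|)\}$. Within the shell $p\le\|\xi\|<p+1$, this event lies in a strip of width $C\zeta(p+2)$. Summing over shells gives $\E[(1+\|\xi\|)1_G\mid y,x^\perp]\le C\zeta$. Together with \eqref{eq:lln} and $\E\big|\|x\|^2-d\big|\le C\sqrt d$, this shows that the substitutions change each expectation by at most \eqref{eq:drift}.

Given $(y,x^\perp)$, the substitutes for $\sigma_i$ and $u_i^\top x$ are centred functions of $\xi_1$. Those for $\sigma_{i'}$ and $u_{i'}^\top x$ are centred functions of $\xi_2$. All other factors are fixed. Hence the three substituted increments have mean zero. For $\|u_i\|^2$, the substituted increment has mean $\delta\,\E F_j(y,H^\perp)$, where $F_j$ is $C'$-Lipschitz in $H^\perp$ and does not depend on $i\in I_j$. Up to \eqref{eq:drift} this equals $\delta\,\E F_j(y,H)$, which cancels when we subtract the group average $\rho_j$. The claim follows.

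All these increments have conditional sub-exponential norm at most $C'/d$. There are $O(d^2)$ quantities and at most $C'd$ steps. By the maximal form of Bernstein's inequality, w.h.p.\ all their stopped martingale parts stay below $d^{-1/2}\log d$. Therefore
\[
\zeta_n\le C'd^{-1/2}\log d+\frac{C'}d\sum_{n'<n}\zeta_{n'}\qquad(n\le n_*),
\]
and Gronwall's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:norm}
For every $a>0$, w.h.p.\ $\max_j\max_{n\le n_*}\|U_j\|\le d^a$.
\end{lemma}

\begin{proof}
Drop $j$ and fix $p>2+2/a$; constants in this proof may depend on $p$. Put $\Sigma=UU^\top+(\log d)^4I$. Before $n_*$, write $\Delta U=\Gamma+Z$ with $\Gamma=\E_n\Delta U$. Since $\E xx^\top\preceq CI$, Cauchy--Schwarz and \eqref{eq:cov} give $\Gamma\Gamma^\top\preceq C\delta^2\Sigma$. The contribution of $\{\|x\|^2>2d\}$ is exponentially small, so also
\[
\E_nZZ^\top\preceq\frac{C'}d\Sigma,\qquad \E_nZ^\top Z\preceq\frac{C'}dI .
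\]
Since $\Delta U$ has rank at most one, $\|Z\|_{(p)}\le2\|\Delta U\|_{(p)}\le C'$. Let $Y_n$ be the $\|\cdot\|_{(p)}$ norm of $U$ at step $n\wedge n_*$. Then $Y_0\le Cd^{1/p}$. The triangle inequality and \eqref{eq:JX} yield
\[
Y_n^2\le C'd^{2/p}\log^4d+\frac{C'}d\sum_{n'<n}Y_{n'}^2 .
\]
Hence $Y_n^p\le C'd\log^{2p}d$. Markov's inequality and a union bound give a failure probability at most $C'd^{2-ap}\log^{2p}d\to0$.
\end{proof}

Put $\bar r(x)=\E_n[r\mid x]=\nabla\Lambda(f^*)-\nabla\Lambda(f)$ and $Q_n=-\E_n\,\bar r^\top(f-f^*)$. Since $\Lambda$ is convex with a $1$-Lipschitz gradient,
\begin{equation}\label{eq:Q}
\E_n\|\bar r\|^2\le Q_n,\qquad \E_n\ell(f,y)-\E\ell(f^*,y)\le Q_n .
\end{equation}

\begin{lemma}\label{lem:learn}
W.h.p., $h\sum_{n<n_*}Q_n\le C\varepsilon$, and for all $n\le n_*$,
\[
\|b_n\|\le d^{1/3},\qquad \|D_n\|_F^2\le(1-c_0\gamma)^n\|\Theta^*\|_F^2+C\varepsilon .
\]
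\end{lemma}

\begin{proof}
\emph{The bias.} In a regular state $\E_n\|f-b\|\le C\beta$. The loss is convex and $\sqrt2$-Lipschitz, so
\[
r^\top b\le\ell(f-b,y)-\ell(f,y)\le\log K+2\sqrt2\,\|f-b\|-\ell(b,y).
\]
Also $\E\ell(b,y)=\Lambda(b)\ge\|b\|/K$, because the entries of $Ab$ sum to zero. Thus
\[
\E_n\Delta\|b\|^4\le C'(1+\|b\|^2)-4\eta\|b\|^3/K\le C'.
\]
It follows that $\E\|b_{n_*}\|^4\le C'd$, so $\|b_{n_*}\|\le d^{1/3}$ w.h.p. For $n<n_*$ this bound holds by definition.

\emph{A potential.} Put $\tilde b_j=b_j+\beta\sqrt{\rho_j/(2\pi)}$ and $v=Dx+\tilde b$. For the ReLU,
\[
\chi_\rho(H_j)=\sqrt{\rho/(2\pi)}+H_j/2+O(H_j^2).
\]
In a regular state, \eqref{eq:lln} and $\|\theta_j\|\le C/\beta$ therefore give
\begin{equation}\label{eq:lin}
\|f-f^*-v\|_{L^2}\le C/\beta,\qquad \|2\bar g_j-1\|_{L^4}\le C/\beta .
\end{equation}
Let $\Psi=\|D\|_F^2+(\gamma/\eta)\|\tilde b\|^2$. The second term is $o(1)$ in a regular state. Row $j$ of $\Delta D$ is $2\gamma r_j\bar g_jx^\top$, and $\Delta\tilde b$ is within $C'/d$ of $\eta r$ in $L^2$. By \eqref{eq:Q} and \eqref{eq:lin},
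\begin{align}
\E_n\Delta\Psi&\le2\gamma\,\E_n\bar r^\top v+C\gamma\sqrt{Q_n}/\beta+C\gamma\varepsilon\notag\\
&\le-2\gamma Q_n+C\gamma\sqrt{Q_n}/\beta+C\gamma\varepsilon\ \le\ \gamma(-Q_n+C\varepsilon).\label{eq:pot}
\end{align}

\emph{Coercivity.} Put $R^2=\|D\|_F^2+\|\tilde b\|^2$. Since $\E x=0$ and $\E xx^\top\succeq I$, we have $\E_n\|v\|^2\ge R^2$. Also $\E_n\|v\|^4\le CR^4$. By the Paley--Zygmund inequality, $\|v\|\ge R/2$ with probability at least $c_0$. Choose a fixed ball that contains $f^*(x)$ with probability at least $1-c_0/2$. For $f^*$ in this ball, positivity of $\nabla^2\Lambda$ gives
\[
\|\nabla\Lambda(f^*+v)-\nabla\Lambda(f^*)\|\ge C^{-1}\min(1,\|v\|).
\]
By \eqref{eq:Q} and \eqref{eq:lin}, $Q_n\ge C^{-1}\min(1,R^2)-C/\beta^2$. Since $\Psi\le\min(C,R^2)$ in a regular state, we get $Q_n\ge c_0\Psi-C\varepsilon$ after decreasing $c_0$.

\emph{Conclusion.} Before $n_*$, the conditional $L^2$ norm of $\Delta\Psi$ is at most $C'd^{-2/3}$. By Doob's inequality, the stopped martingale part $M_n$ of $\Psi$ stays below $\varepsilon$ in absolute value w.h.p. On this event $\Psi'_n=\Psi_n-M_n$ satisfies
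\[
\Psi'_{n+1}\le(1-c_0\gamma)\Psi'_n+C\gamma\varepsilon .
\]
Since $\Psi_0=\|\Theta^*\|_F^2+o(1)$, the bound on $D_n$ follows. Summing \eqref{eq:pot} gives $h\sum_{n<n_*}Q_n\le Ch/\gamma+C\varepsilon\le C\varepsilon$.
\end{proof}

\subsection{Bilinear forms}

A \emph{word} is a product of the matrices $S_j$, possibly empty. Put $\varphi=d^{-1}\tr$ and $v_j=U_j^\top\sigma^{(j)}=U_j^\top g^{(j)}$. Define the following bounded Lipschitz functions of $H_j$:
\[
\Phi_j=\Phi(H_j/\sqrt{\rho_j}),\qquad \lambda_j=\rho_j^{-1/2}\,\Phi'(H_j/\sqrt{\rho_j}),\qquad \alpha_j=\Phi_j(1-\Phi_j)-\rho_j\lambda_j^2 .
\]

\begin{lemma}\label{lem:forms}
Suppose the state is regular and all $\|U_j\|\le d^a$, with $0<a\le1/10$. For every word $X$ of length at most $k$, the following hold with conditional $L^1$ error $O(d^{Ca-1/16})$:
\begin{gather*}
d^{-1}x^\top Xx\approx\varphi(X),\qquad d^{-1}x^\top Xv_j\approx\lambda_j\varphi(XS_j),\qquad m^{-1}\|\sigma^{(j)}\|^2\approx\Phi_j(1-\Phi_j),\\
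d^{-1}v_l^\top Xv_j\approx\lambda_j\lambda_l\,\varphi(S_lXS_j)+1\{j=l\}\,\alpha_j\,\varphi(XS_j).
\end{gather*}
\end{lemma}

\begin{proof}
The third statement follows from \eqref{eq:lln}, since $\|\sigma^{(j)}\|^2/m=\bar g_j(1-\bar g_j)$.

For the others, let $\tilde z$ be $z$ with its projection on $\mathrm{span}(\theta_1,\dots,\theta_J)$ resampled independently. Then $\tilde z$ is standard Gaussian and independent of $H$, and $\E_n\|x-\tilde z\|^2\le C$. Let $\chi(v)=\min\{1,\max(d^{1/8}v,0)\}$. For $i\in I_j$ put
\[
\tilde g_i=1\{H_j+u_i^\top\tilde z>0\},\qquad \hat g_i=\chi(H_j+u_i^\top\tilde z).
\]
The variables $w_i^\top x$ and $H_j+u_i^\top\tilde z$ have bounded densities and differ by $u_i^\top(x-\tilde z)$. Hence
\[
\E_n\|g-\hat g\|^2+\E_n\|\tilde g-\hat g\|^2\le Cd^{7/8}+Cd^{1/4+2a}\le Cd^{7/8}.
\]
In each normalized bilinear form we may thus replace $(x,g)$ by $(\tilde z,\hat g)$ or by $(\tilde z,\tilde g)$, at an $L^1$ cost $O(d^{Ca-1/16})$. Given $H$, the Gaussian Poincar\'e inequality bounds the variance of the $\hat g$ version by $O(d^{Ca-3/4})$. It remains to compute the mean of the $\tilde g$ version given $H$.

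Uniformly in $H$, for $i\in I_j$,
\[
\E[\tilde g_i\mid H]=\Phi_j+O(\zeta),\qquad \E[\tilde g_i\tilde z\mid H]=(\lambda_j+O(\zeta))\,u_i .
\]
This settles the forms involving $x$. For $i'\in I_l$ with $i'\ne i$, the Hermite expansion gives $\mathrm{Cov}(\tilde g_i,\tilde g_{i'}\mid H)=\lambda_j\lambda_l\,u_i^\top u_{i'}+O(\zeta^2)$. The variance of $\tilde g_i$ is $\lambda_j^2\|u_i\|^2+\alpha_j+O(\zeta)$. Therefore
\[
\mathrm{Cov}(\tilde g^{(j)},\tilde g^{(l)}\mid H)=\lambda_j\lambda_lU_jU_l^\top+1\{j=l\}\,\alpha_jI+E,\qquad \|E\|_F\le C\log^4d .
\]
The vector $\Phi_j\one$ is annihilated by $U_j^\top$, and the rest of the mean of $\tilde g^{(j)}$ has norm $O(\log^2d)$. Taking the trace against $d^{-1}U_lXU_j^\top$ proves the last statement; these errors contribute $O(d^{Ca-1/2}\log^4d)$.
\end{proof}

\subsection{The limiting system}

In this subsection $S_1,\dots,S_J$ are formal letters. For a tracial functional $\psi$ and a word $P$, let $\mathcal G_\psi P$ be the sum of the following terms.
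\begin{itemize}
\item For each position, $c_1$ times the word with that letter deleted.
\item For each pair of positions carrying the same letter $S_j$, the polynomial obtained by replacing the segment $S_jXS_j$ that they delimit with
\end{itemize}
\begin{equation}\label{eq:contract}
\frac{\kappa c_1}{\psi(S_j)}\big[\psi(X)S_j^2+2\psi(XS_j)S_j+\psi(XS_j^2)\big]+(1-\kappa)\big[\psi(X)S_j+\psi(XS_j)\big].
\end{equation}
Consider the system
\begin{equation}\label{eq:system}
\frac d{d\tau}\psi_\tau(P)=\psi_\tau(\mathcal G_{\psi_\tau}P).
\end{equation}
The initial functional $\psi_0$ is the limit of $\varphi$ at initialization, where the $S_j$ are independent Wishart matrices with $m-1$ degrees of freedom. Under $\psi_0$ the letters are free, and $\psi_0(S_j^k)$ is $c_1$ times the $k$th moment of $\mathrm{MP}_{c_1}$ for $k\ge1$.

\begin{lemma}\label{lem:system}
The system \eqref{eq:system} has a smooth solution for all $\tau\ge0$, with $\psi_\tau(S_j)=c_1(1+\tau)$ and
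\[
\psi_\tau\big((S_1+\dots+S_J)^k\big)=c\,(1+\tau)^k\,m_k(s(\tau)),\qquad k\ge1 .
\]
\end{lemma}

\begin{proof}
\emph{One letter.} Put $M_k=\psi_\tau(S_1^k)$. The system gives $M_1=c_1(1+\tau)$. Counting pairs of positions, for $k\ge2$ it reads
\[
\frac1k\frac{dM_k}{d\tau}=c_1M_{k-1}+\sum_{i=0}^{k-2}\Big\{\frac{\kappa}{1+\tau}\big(M_{i+1}M_{k-1-i}+M_iM_{k-i}\big)+(1-\kappa)M_iM_{k-1-i}\Big\}.
\]
This is linear in $M_k$ given the lower moments, so it has a global solution. Let $z$ now be a formal variable, and put $\mathcal M(z)=\sum_{k\ge1}M_k(1+\tau)^{-k}z^k$. In the time $s=s(\tau)$, with $\omega_1=2\kappa/(1-\kappa)=J\omega$, the equations become
\begin{equation}\label{eq:pdeM}
\partial_s\mathcal M=z\partial_z\big[z(1+\mathcal M)(c_1+\mathcal M)-\mathcal M+\omega_1\mathcal M^2\big].
\end{equation}

\emph{Several letters.} Let $\psi_\tau$ be the free product of $J$ copies of this solution. Fix $\tau_0$. By linearity, it suffices to check \eqref{eq:system} at $\tau_0$ for $P=P_1\cdots P_n$, where the $P_i$ are one-letter polynomials centred at $\tau_0$ and neighbouring letters differ. Write $P_{-i}$ for the product without $P_i$. Differentiating the identity $\psi_\tau\big(\prod_i(P_i-\psi_\tau(P_i))\big)=0$ at $\tau_0$ gives
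\[
\dot\psi(P)=\sum_i\dot\psi(P_i)\,\psi(P_{-i}).
\]
The terms of $\mathcal G_\psi P$ that act within one factor contribute
\[
\sum_i\psi\big(P_1\cdots(\mathcal G_\psi P_i)\cdots P_n\big)=\sum_i\psi(\mathcal G_\psi P_i)\,\psi(P_{-i}),
\]
by freeness. This equals $\dot\psi(P)$ by the one-letter equation. Any other term pairs two letters $S_j$ in factors $P_i$ and $P_{i'}$ with $i'\ge i+2$. By traciality, the coefficients in \eqref{eq:contract} are then multiples of numbers $\psi(P_{i+1}\cdots P_{i'-1}S_j^p)$. These vanish by freeness. So $\psi_\tau$ solves \eqref{eq:system}.

\emph{The sum.} Put $u=z(1+\mathcal M)$ in \eqref{eq:cum}. Differentiation gives
\[
\partial_s\mathcal C=(1-z\,\partial_u\mathcal C)\,\partial_s\mathcal M,\qquad (1-z\,\partial_u\mathcal C)\,z\partial_z=u\partial_u .
\]
Hence \eqref{eq:pdeM} is equivalent to
\[
\partial_s\mathcal C=u\partial_u\big[u(c_1+\mathcal C)-\mathcal C+\omega_1\mathcal C^2\big].
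\]
The cumulant series of $\sum_jS_j/(1+\tau)$ is $J\mathcal C$. It satisfies the same equation with $(c_1,\omega_1)$ replaced by $(c,\omega)$. So the moment series of this sum satisfies \eqref{eq:pdeM} with $(c,\omega)$. Its coefficients, divided by $c$, satisfy \eqref{eq:flow}. At $s=0$ they are the moments of $\mathrm{MP}_c$, because a sum of independent Wishart matrices is Wishart.
\end{proof}

\subsection{SGD follows the limiting system}

\begin{lemma}\label{lem:track}
Fix a sufficiently small $a>0$, and let $\err\le1/C$. W.h.p.\ all states up to step $n(T)$ are regular and satisfy $\max_j\|U_j\|\le d^a$, and for every word $P$ of length at most $k$,
\[
\max_{n\le n(T)}|\varphi_n(P)-\psi_{\Br nh}(P)|\le C\err .
\]
\end{lemma}

\begin{proof}
Let $n_{**}$ be the minimum of $n_*$ and the first step at which some $\|U_j\|$ exceeds $d^a$, or one of the displayed differences exceeds $c_1/4$. We work with $n<n_{**}$.

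\emph{Expansion.} By \eqref{eq:upd},
\[
\Delta S_j=\delta r_j(v_jx^\top+xv_j^\top)+\delta^2r_j^2\|\sigma^{(j)}\|^2xx^\top .
\]
Give the first summand order one and the second order two. Expand $\Delta\varphi(P)$ over the nonempty sets of letters that are replaced by their increments. A term of total order $p$ equals $\delta\vartheta^{p-1}$ times a product of residuals, factors $m/d$, and normalized forms from Lemma~\ref{lem:forms}. Each such form is at most $Cd^{Ca}(1+\|x\|^2/d)$ in absolute value. In particular,
\begin{equation}\label{eq:step}
|\Delta\varphi(P)|\le C'd^{Ca-1}(1+\|x\|^2/d)^{k}.
\end{equation}
For small $a$ we may replace all the forms by their approximations, which changes $\E_n\Delta\varphi(P)$ by $o(1/d)$. The approximations involve only words of length at most $k$, so they are bounded by $C$. Therefore
\begin{equation}\label{eq:expand}
\E_n\Delta\varphi(P)=2\delta\varphi(P)\sum_j\deg_j(P)\,\E_n[r_j\lambda_j]
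+\delta\vartheta\sum_{j,l}\E_n[r_jr_lF_{jl}(H)]+O(\delta\vartheta^2).
\end{equation}
Here $\deg_j(P)$ counts the letters $S_j$ in $P$, and the $F_{jl}$ are bounded by $C$ and $C$-Lipschitz.

\emph{Order two.} Each letter $S_j$ contributes to $F_{jj}$ the term $(m/d)\Phi_j(1-\Phi_j)$ times $\varphi$ of the word with that letter deleted. Next take a pair of letters $S_j$, and write $P$ cyclically as $S_jXS_jY$. With $v=v_j$, the trace of $(vx^\top+xv^\top)X(vx^\top+xv^\top)Y$ equals
\[
(x^\top Xv)(x^\top Yv)+(v^\top Xx)(v^\top Yx)+(x^\top Xx)(v^\top Yv)+(v^\top Xv)(x^\top Yx).
\]
So this pair contributes
\begin{multline*}
\lambda_j^2\big[\varphi(X)\varphi(YS_j^2)+2\varphi(XS_j)\varphi(YS_j)+\varphi(XS_j^2)\varphi(Y)\big]\\
+\alpha_j\big[\varphi(X)\varphi(YS_j)+\varphi(XS_j)\varphi(Y)\big].
\end{multline*}
At $H=0$ we have $\Phi_j(1-\Phi_j)=1/4$, $\lambda_j^2=\kappa/(4\rho_j)$ and $\alpha_j=(1-\kappa)/4$. Since $\rho_j=(d/m)\varphi(S_j)$, comparison with \eqref{eq:contract} gives
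\[
\sum_jF_{jj}(0)=\tfrac14\varphi(\mathcal G_\varphi P)+o(1).
\]
The matrix $\E(e_y-q)(e_y-q)^\top$ is invariant under permutations of the classes, annihilates $\one$, and has trace $\Br$. It therefore equals $(\Br/J)AA^\top$. Since $r=A^\top(e_y-q)+\bar r$, we get $\E_nrr^\top=(\Br/J)I+O(\sqrt{Q_n})$. Also $\E_n\|H\|\le C/\beta$ and $\vartheta\le C/\beta$. Thus the last two terms of \eqref{eq:expand} sum to
\[
h\Br\,\varphi(\mathcal G_\varphi P)+h\,O\big(\sqrt{Q_n}+1/\beta\big).
\]
By Lemma~\ref{lem:learn} and Cauchy--Schwarz, these errors add up to at most $C\sqrt\varepsilon\le C\err$ w.h.p.

\emph{Order one.} This term has the larger prefactor $\delta\asymp h/\vartheta$, and we must show that it cancels over time. Since $\Phi'$ is even,
\[
\lambda_j=(2\pi\rho_j)^{-1/2}+O(H_j^2).
\]
The remainder is a function of $x$, so against it we may replace $r_j$ by $\bar r_j$. Its total contribution is w.h.p.\ at most
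\[
\frac{C\delta}{\beta^2}\sum_{n<n_*}\sqrt{Q_n}\le\frac{C\sqrt\varepsilon}{\vartheta\beta^2}\le\frac{C}{\beta^2\sqrt\eta}\le C\err .
\]
For the constant part, put $p_n=\varphi_n(P)(2\pi\rho_{j,n})^{-1/2}$, which is bounded. By Doob's inequality, the partial sums of $\delta p_n\E_nr_j$ are w.h.p.\ uniformly within $o(1)$ of those of
\[
\delta p_nr_j=\frac\beta m\,p_n\,\Delta b_j .
\]
W.h.p.\ every sample has $\|x\|^2\le2d$. Then by \eqref{eq:step} the total variation of $(p_n)_{n<n_{**}}$ is at most $C'd^{Ca}$. Summation by parts and $\|b\|\le d^{1/3}$ bound the last partial sums by $C'd^{Ca-2/3}=o(1)$.

\emph{Closing the estimate.} By \eqref{eq:step} and Doob's inequality, the stopped martingale part of $\varphi_n(P)$ is uniformly $o(1)$ w.h.p. We have shown that w.h.p., for all $n\le n_{**}$ and all words of length at most $k$,
\[
\varphi_n(P)=\psi_0(P)+h\Br\sum_{n'<n}\varphi_{n'}(\mathcal G_{\varphi_{n'}}P)+O(\err).
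\]
The right side of \eqref{eq:system} involves only words of length at most $k$. It is $C$-Lipschitz within distance $c_1/4$ of the solution. Gronwall's inequality gives the asserted bound for $n\le n_{**}$.

If $\err$ is small, the differences at step $n_{**}$ are thus below $c_1/4$. In particular $1/2\le\rho_j\le T+2$ there. Lemmas~\ref{lem:zeta}, \ref{lem:norm} and~\ref{lem:learn} show that w.h.p.\ no other stopping condition is met at that step. Hence $n_{**}=n(T)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:curve}}

By Lemmas~\ref{lem:system} and~\ref{lem:track}, for each $s$ the sequence $(m_k(s))$ is a limit of moment sequences of probability measures on $[0,\infty)$. These are rescaled spectral distributions of the $N\times N$ Gram matrix of the $u_i$. So $(m_k(s))$ is itself the moment sequence of some $\nu_s$ on $[0,\infty)$.

The MP moments satisfy $m_k=m_{k-1}+c\sum_{i=1}^{k-1}m_im_{k-1-i}$, so $m_k'(0)>0$ for $k\ge2$. Differentiating \eqref{eq:flow} shows that $m_k''+km_k'$ is a nonnegative combination of the $m_i'$ with $i<k$. By induction, $m_k'>0$ for all $s$. A second induction shows that $m_k(s)$ converges to the stationary solution $m_k(\infty)$.

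For $G(x)=\sum_{k\ge1}m_k(\infty)x^{-k}$, the stationary equations say
\[
c(1+\omega x)G^2+(1+c-x)G+1=0 .
\]
The discriminant is $(x-x_-)(x-x_+)$. The solution that vanishes at infinity is
\[
G(x)=\frac{x-1-c-\sqrt{(x-x_-)(x-x_+)}}{2c(1+\omega x)} .
\]
It is analytic near infinity. So the $m_k(\infty)$ are the moments of a compactly supported measure on $[0,\infty)$, whose Cauchy transform is $(1+G(x))/x$. Stieltjes inversion gives \eqref{eq:fisher}, and (ii) follows. Since $m_k(s)\le m_k(\infty)\le x_+^k$, each $\nu_s$ is unique and supported in $[0,x_+]$.

Let $V$ and $Z$ be the second and third central moments of $\nu_s$. Then $V(0)=c$ and $Z(0)=c^2$, and \eqref{eq:flow} gives
\[
V'=2\big(c(1+\omega)-V\big),\qquad Z'=3\big(c(1+2\omega)V-Z\big).
\]
The first equation completes (i). Together they give
\[
(Z-V^2)'+3(Z-V^2)=V(V-c+2\omega c)\ge2\omega c^2 .
\]
So $Z>V^2$ for $0<s\le\infty$. Every MP law with mean one has $Z=V^2$. This proves (iii). \qed

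\subsection{Proof of Theorem~\ref{thm:main}}

Work on the events of Lemmas~\ref{lem:learn} and~\ref{lem:track}, and put $S=\sum_jS_j$. Then $n_*=n(T)$ and $\|S\|\le Jd^{2a}$. By \eqref{eq:split}, $W^\top W-S$ is positive semidefinite of rank at most $J$. Interlacing gives
\[
\ell_K\le\|S\|,\qquad \tr S^p-J\|S\|^p\le\sum_{i\ge K}\ell_i^p\le\tr S^p\quad(1\le p\le k).
\]
For small $a$, part (i) now follows from Lemmas~\ref{lem:system} and~\ref{lem:track}.

Next, $m\sum_j\theta_j\theta_j^\top=4m\beta^{-2}\Theta^\top\Theta$ and $\Theta^*\Theta^{*\top}=\frac12\SNR^2I$. By Weyl's inequality,
\[
|\beta^2\ell_j/m-2\,\SNR^2|\le C\|D\|_F+o(1)\qquad(j\le J).
\]
Lemma~\ref{lem:learn} and $\gamma/h\asymp1/\eta$ give (ii). Part (iii) follows from \eqref{eq:Q}, Lemma~\ref{lem:learn} and $\varepsilon\le\err^2$. \qed

\subsection{Proof of Corollary~\ref{cor:stop}}

The measures $\nu_s$ have a common compact support and depend continuously on $s\in[0,\infty]$. Apply Theorem~\ref{thm:main}(i) for every $k$. By the method of moments, the L\'evy distance between $\widehat\nu_t$ and $\nu_{s(\Br t)}$ tends to zero in probability, uniformly for $t\le T$.

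A weak limit of MP laws with ratios in $(0,1]$ is an MP law or a point mass: tightness bounds the scales, and we pass to a subsequence of the parameters. Proposition~\ref{prop:curve} therefore gives $\dist(\nu_s)>0$ for $0<s\le\infty$, while $\dist(\nu_0)=0$.

(i) The statistic $\hat s_n$ is scale invariant. By Theorem~\ref{thm:main}(ii) the bins have width $O(d^{1/4-1/3})$, so the normalized histogram is within $o(1)$ of $\widehat\nu_t$ in L\'evy distance. The $L^1$ distance between densities dominates the L\'evy distance. Hence $\hat s_n\ge\dist(\widehat\nu_t)-o(1)$. The right side has a positive limit, whereas $s_*\to0$.

(ii) Continuity gives $0<\tau_L<\infty$. For every small $a>0$, uniform convergence gives $\tau_{L-a}\le\Br\,\hat t_L\le\tau_{L+a}$ with probability tending to one. The nondecreasing function $L\mapsto\tau_L$ has at most countably many discontinuities.

(iii) Let $P_e=\E(1-\max_kq_k)$ be the Bayes error. Since $(\max_kq_k)^2\le\|q\|^2\le\max_kq_k$, we have $P_e\le\Br\le2P_e$. The Bayes rule selects the nearest mean. Any given wrong mean is nearer than the true one with probability $\Phi(-\SNR/2)$, ties being broken at random. Hence $\Phi(-\SNR/2)\le P_e\le(K-1)\Phi(-\SNR/2)$. \qed

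\end{document}
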